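\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\def\0{\mathbf{0}}
\def\1{\mathbf{1}}
\def\Fix{\mathrm{Fix}}
\def\R{\mathbb{R}}
\def\cU{\mathcal{U}}
\def\cD{\mathcal{D}}
\DeclareMathOperator*{\argmax}{arg\,max}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{ft}[thm]{Fact}
\theoremstyle{remark}
\newtheorem{rk}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{eg}[thm]{Example}

\title{Fixed point theorems for correspondences with incomplete values and a converse for countably determined lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu proved that the fixed points of a V-ascending correspondence on a complete lattice form a nonempty complete lattice, provided that the values are nonempty, chain-complete downwards and chain-bounded above. We reach the same conclusion when each value merely has a minimal and a maximal element, possibly incomparable, with no gap between them. More generally, it suffices that no value has a \emph{crack}, an obstruction defined by the order of the value alone. On countably determined lattices, which include $[0,1]^n$, only countable cracks need to be excluded. For this class of lattices the condition is exact: every countably determined poset with a countable crack is a value in a counterexample whose other values are finite chains. We also weaken the monotonicity hypothesis and apply the results to games.
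\end{abstract}

\section{Introduction}
In a game with strategic complementarities, the equilibria are the fixed points of a monotone best reply correspondence. Topkis \cite{Top79} derives the existence of extremal equilibria from Tarski's theorem \cite{Tar55}. Veinott \cite{Vei92} and Zhou \cite{Zho94} show that the equilibria form a complete lattice, by extending Tarski's theorem to correspondences. Their extension needs a completeness hypothesis on the values, which has since been weakened several times. We study how far it can be weakened.

\subsection*{Notation}
We mostly follow \cite{Yu24b}. Subsets of a poset carry the induced order. For two subsets, $S\le T$ (resp. $S<T$) says that each element of $S$ is below (resp. strictly below) each element of $T$. Both relations hold when $S$ or $T$ is empty. A complete lattice is nonempty, with least element $\0=\sup\emptyset$ and greatest element $\1=\inf\emptyset$. For a correspondence $F:X\to 2^Y$ between posets, $x\in X$ and $a,b\in Y$, put
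\begin{gather*}
F^a(x):=\{y\in F(x):y\ge a\},\qquad F_b(x):=\{y\in F(x):y\le b\},\\
F({<}x):=\bigcup_{u<x}F(u),\qquad F({>}x):=\bigcup_{v>x}F(v).
\end{gather*}
When $Y=X$, put $\Fix(F):=\{x\in X:x\in F(x)\}$. Finite sets count as countable.

\subsection*{Fixed point theorems on lattices}
Let $X$ be a complete lattice. The starting point is the single-valued case.

\begin{ft}[Knaster--Tarski, {\cite[Theorem 1]{Tar55}}]\label{ft:Tarski}
The fixed points of an increasing map $f:X\to X$ form a nonempty complete lattice. The least of them is $\inf\{x\in X:f(x)\le x\}$.
\end{ft}

\begin{df}[Veinott]
A correspondence $F$ from a poset to a lattice is \emph{V-ascending} if $y\wedge y'\in F(x)$ and $y\vee y'\in F(x')$ whenever $x<x'$, $y\in F(x)$ and $y'\in F(x')$. It is \emph{ascending} if this also holds for $x=x'$.
\end{df}

\begin{ft}[Veinott--Zhou, {\cite[Theorem 1]{Zho94}}]\label{ft:Zhou}
If $F:X\to2^X$ is ascending and its values are nonempty subcomplete sublattices of $X$, then $\Fix(F)$ is a nonempty complete lattice.
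\end{ft}

Calciano \cite[Theorem 13]{Cal10} and Sabarwal \cite[Theorem 4]{Sab23} work with weaker forms of monotonicity. In place of subcompleteness, they ask for a greatest element in each value and for least elements in certain truncations $F^h(x)$. Yu \cite[Theorems 1.2 and 1.3]{Yu24a} treats V-ascending correspondences whose values are chain-subcomplete, or are complete lattices in their own order. Both cases are contained in Fact \ref{ft:Yu}. There, a poset is \emph{chain-complete downwards} if its nonempty chains have infima in it, and \emph{chain-bounded above} if they have upper bounds in it.

\begin{ft}[Yu, {\cite[Theorem 1.8]{Yu24b}}]\label{ft:Yu}
If $F:X\to2^X$ is V-ascending and its values are nonempty, chain-complete downwards and chain-bounded above, then $\Fix(F)$ is a nonempty complete lattice.
\end{ft}

Yu obtains Fact \ref{ft:Yu}, a variant \cite[Theorem 2.7]{Yu24b}, and the theorems of Calciano and Sabarwal from a single criterion \cite[Theorem 5.1]{Yu24b}, recalled in Remark \ref{rk:Yu}. Each of these results puts a condition on every chain of every value.

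Our first result has no such condition. A \emph{gap} of a poset is a pair of nonempty chains $C\le C'$ for which no element $p$ of the poset satisfies $C\le p\le C'$.

\begin{thm}\label{thm:gap}
Let $F:X\to2^X$ be V-ascending. Suppose that every value $F(x)$ has a minimal element $m$ and a maximal element $M$ such that the poset $\{y\in F(x):m\le y\le M\}$, which may be empty, has no gap. Then $\Fix(F)$ is a nonempty complete lattice.
\end{thm}

Theorem \ref{thm:gap} contains Fact \ref{ft:Yu} and its dual. Indeed, a value as in Fact \ref{ft:Yu} has minimal and maximal elements by Zorn's lemma, and it has no gap, since $\inf C'$ lies between $C$ and $C'$. In Theorem \ref{thm:gap}, only one interval of each value is constrained. If some minimal element of a value is incomparable with some maximal element, then nothing else is required of that value. Example \ref{eg:three} satisfies the hypothesis of Theorem \ref{thm:gap}, but none of the earlier hypotheses above.

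Theorem \ref{thm:gap} comes from a description of the obstruction to completeness.

\begin{df}\label{df:crack}
Let $P$ be a poset.
\begin{enumerate}
\item An \emph{upper cone} of $P$ is an upward closed subset $U$ such that, for every $p\in P$, the set $\{u\in U:u\ge p\}$ has a least element $c_U(p)$. A \emph{lower cone} is a downward closed subset $D$ such that, for every $p\in P$, the set $\{d\in D:d\le p\}$ has a greatest element $k_D(p)$.
\item An upper cone $U$ and a lower cone $D$ are \emph{linked} if, for any $d\in D$ and $u\in U$ with $d\le u$, some $p\in U\cap D$ satisfies $d\le p\le u$. A family $\cU$ of upper cones and a family $\cD$ of lower cones are \emph{linked} if every $U\in\cU$ is linked with every $D\in\cD$.
\item A \emph{crack} of $P$ is a pair $(\cU,\cD)$ of linked families with
\[\bigcap\cD<\bigcap\cU.\]
It is \emph{countable} if both families are countable.
\end{enumerate}
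\end{df}

The intersection of an empty family is taken to be $P$. The empty poset has a countable crack. A typical crack is formed in $[-1,1]\setminus\{0\}$ by the cones $\{p:p\ge-1/n\}$ and $\{p:p\le1/n\}$, where $n\ge1$.

Call a poset \emph{countably determined} if each of its subsets has a countable subset with the same upper bounds and the same lower bounds. This property passes to subposets. Countable posets have it. So do all subsets of $\R^n$ and of $\R^{\mathbb N}$, as one sees coordinate by coordinate. Our main results are the next two theorems.

\begin{thm}\label{thm:main}
Let $F:X\to2^X$ be V-ascending. Suppose that
\begin{itemize}
\item either no value of $F$ has a crack,
\item or $X$ is countably determined and no value of $F$ has a countable crack.
\end{itemize}
Then $\Fix(F)$ is a nonempty complete lattice.
\end{thm}

\begin{thm}\label{thm:converse}
Let $P$ be a poset with a countable crack. Then there are a complete lattice $X$, a point $z\in X$ and a V-ascending correspondence $F:X\to2^X$ such that $F(z)$ is isomorphic to $P$, every $F(x)$ with $x\neq z$ is a nonempty finite chain, and $\Fix(F)$ is not a complete lattice. If $P$ is countably determined, then $X$ can be chosen countably determined.
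\end{thm}

Theorem \ref{thm:converse} is in the spirit of Davis's converse \cite{Dav55} to Fact \ref{ft:Tarski}, which concerns the domain instead of the values. Together, the two theorems settle which values can be allowed on countably determined lattices.

\begin{cor}\label{cor:iff}
Let $\mathcal K$ be a class of countably determined posets that is closed under isomorphism and contains the nonempty finite chains. The following are equivalent.
\begin{enumerate}
\item\label{it:good} For every countably determined complete lattice $X$ and every V-ascending $F:X\to2^X$ with values in $\mathcal K$, the set $\Fix(F)$ is a nonempty complete lattice.
\item\label{it:nocrack} No member of $\mathcal K$ has a countable crack.
\end{enumerate}
If all members of $\mathcal K$ are countable, then the equivalence also holds with $X$ ranging over all complete lattices.
\end{cor}

For uncountable values in arbitrary complete lattices, we do not claim that the absence of cracks is necessary. In Theorem \ref{thm:general}, we extend Theorem \ref{thm:main} to a weaker kind of monotonicity. This extension is applied to Nash equilibria in Section \ref{sec:game}.

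\subsection*{Fixed point theorems for general order}
A poset is \emph{chain-complete} if every chain, including the empty one, has a supremum.

\begin{ft}[Markowsky, {\cite[Theorem 9]{Mar76}}]\label{ft:Markowsky}
The fixed points of an increasing self-map of a chain-complete poset form a chain-complete poset.
\end{ft}

Smithson \cite{Smi71} proves an existence theorem for correspondences on posets. Yu \cite[Theorem 6.2]{Yu24b} extends Fact \ref{ft:Markowsky} to correspondences with an interpolation property. Che, Kim and Kojima \cite{CKK26} carry Fact \ref{ft:Zhou} over to complete pseudo lattices. Their result relaxes the structure of the domain, and we do not recover it.

In Section \ref{sec:poset}, we show that if one can take $m\le M$ for every value in Theorem \ref{thm:gap}, then $F$ has an increasing selection with exactly the same fixed points. With the monotonicity of Definition \ref{df:R}, this holds on any poset. In particular, Facts \ref{ft:Zhou} and \ref{ft:Yu} follow from Fact \ref{ft:Tarski} applied to one selection.

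\section{Generalization of Yu's fixed point theorem}\label{sec:general}
We begin with the elementary properties of cones.

\begin{lm}\label{lm:cones}
Let $P$ be a poset.
\begin{enumerate}[label=\emph{(\alph*)},ref=(\alph*)]
\item\label{it:link} For an upper cone $U$ and a lower cone $D$, each of the inclusions $c_U(D)\subset D$ and $k_D(U)\subset U$ is equivalent to $U$ and $D$ being linked.
\item\label{it:finite} Let $\cU$ and $\cD$ be linked families. The finite intersections of members of $\cU$ (resp. $\cD$), including $P$, are upper (resp. lower) cones, and these two enlarged families are linked.
\item\label{it:extreme} Every upper cone contains all maximal elements of $P$, and every lower cone contains all minimal elements.
\item\label{it:lattice} If $P$ is a lattice, then $[p,\infty)$ is an upper cone, $(-\infty,q]$ is a lower cone, and they are linked when $p\le q$. If $P$ is a complete lattice, then it has no other cones, and an upper and a lower cone are linked if and only if they intersect.
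\end{enumerate}
\end{lm}
\begin{proof}
\ref{it:link} Let $U$ and $D$ be linked and let $d\in D$. Some $p\in U\cap D$ lies between $d$ and $c_U(d)$. By the definition of $c_U(d)$, we get $c_U(d)=p\in D$. Conversely, if $c_U(D)\subset D$, then $p=c_U(d)$ is as required in Definition \ref{df:crack}. The other equivalence is dual.

\ref{it:finite} The set $P$ is an upper cone with $c_P=\mathrm{id}$. If $U,U'$ are upper cones, then $c_{U'}(c_U(p))$ lies in $U\cap U'$, because $U$ is upward closed. It lies below every $u\in U\cap U'$ with $u\ge p$. So $U\cap U'$ is an upper cone with $c_{U\cap U'}=c_{U'}\circ c_U$. By \ref{it:link}, the enlargement of $\cU$ is linked with $\cD$. Now enlarge $\cD$ by the dual argument.

\ref{it:extreme} If $M$ is maximal, then $M=c_U(M)\in U$. The case of lower cones is dual.

\ref{it:lattice} The required maps are $y\mapsto p\vee y$ and $y\mapsto q\wedge y$. If $p\le q$, the first one preserves $(-\infty,q]$. Now let $P$ be complete. Then every upper cone $U$ equals $[c_U(\0),\infty)$, and dually for lower cones. Linked cones intersect, as we see by taking $d=\0$ and $u=\1$. Finally, if $[p,\infty)$ and $(-\infty,q]$ intersect, then $p\le q$.
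\end{proof}

In the next definition, joins and meets are computed relative to the value $F(x)$, so no ambient lattice is needed.

\begin{df}\label{df:R}
A correspondence $F:X\to2^Y$ between posets is \emph{relatively ascending}, or \emph{R-ascending}, if the following hold for every $x\in X$.
\begin{enumerate}[label=(R\arabic*)]
\item\label{it:R1} For every $a\in F({<}x)$, the set $F^a(x)$ is an upper cone of $F(x)$.
\item\label{it:R2} For every $b\in F({>}x)$, the set $F_b(x)$ is a lower cone of $F(x)$.
\item\label{it:R3} For any such $a$ and $b$ with $a\le b$, these two cones are linked.
\end{enumerate}
\end{df}

\begin{rk}\label{rk:VR}
A V-ascending correspondence is R-ascending. The maps attached to $F^a(x)$ and $F_b(x)$ are $y\mapsto a\vee y$ and $y\mapsto b\wedge y$, and the first preserves $F_b(x)$ when $a\le b$. The converse fails: a constant correspondence whose value is a lattice, but not a sublattice of $Y$, is R-ascending.
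\end{rk}

Hence Theorem \ref{thm:main} is a special case of Theorem \ref{thm:general}, which is proved in Section \ref{sec:critical}.

\begin{thm}\label{thm:general}
Let $X$ be a complete lattice and let $F:X\to2^X$ be R-ascending. Suppose that no value of $F$ has a crack, or that $X$ is countably determined and no value of $F$ has a countable crack. Then $\Fix(F)$ is a nonempty complete lattice.
\end{thm}

\begin{eg}\label{eg:three}
Let $T=\mathbb Q\cap[0,1/2]$ and
\[P=\{(t,1):t\in T\}\cup\{(1,t):t\in T\}\cup\{(t,t):1/2<t<1\}\subset[0,1]^2.\]
This is a union of three mutually incomparable chains, none of them complete. On $X=[-1,2]^2$, put
\[F(x)=\begin{cases}[-1,0]^2,&x_1+x_2<1,\\P,&x_1+x_2=1,\\ [1,2]^2,&x_1+x_2>1.\end{cases}\]
For $x<x'$, either $F(x)\le F(x')$, or both values are the same sublattice. So $F$ is V-ascending. The minimal element $(0,1)$ of $P$ is not below the maximal element $(1,1/2)$, and therefore Theorem \ref{thm:gap} applies. The fixed points form the complete lattice $[-1,0]^2\cup\{(0,1),(1,0)\}\cup[1,2]^2$.

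The third chain has neither an upper nor a lower bound in $P$. This rules out Facts \ref{ft:Zhou} and \ref{ft:Yu}, the theorems of Calciano and Sabarwal, \cite[Theorems 2.7 and 5.1]{Yu24b}, and all their duals.
\end{eg}

\begin{eg}
The condition on the values is strictly weaker in Theorem \ref{thm:main} than in Theorem \ref{thm:gap}. Order $\mathbb Q\times\{1,2\}$ by letting $(q,i)<(q',j)$ when $q<q'$, and add a least element $\bot$ and a greatest element $\top$. In the resulting poset $P$, each irrational number gives a gap between $\bot$ and $\top$. An upper cone $U$ has the least element $c_U(\bot)$. This cannot be $(q,i)$, since $(q,1)$ and $(q,2)$ have no join. So the upper cones are $P$ and $\{\top\}$, and the lower cones are $P$ and $\{\bot\}$. As $\{\top\}$ and $\{\bot\}$ are not linked, $P$ has no crack.
\end{eg}

\begin{eg}
Condition \ref{it:R3} cannot be omitted, even for subcomplete values. Let $X=[-1,1]$, $F(0)=\{-1,1\}$ and $F(x)=X$ for $x\neq0$. Then \ref{it:R1} and \ref{it:R2} hold, while $\Fix(F)=X\setminus\{0\}$ is not complete.
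\end{eg}

\section{Existence of a critical point}\label{sec:critical}
As in \cite{Tar55,Zho94,Cal10,Yu24b}, we look for the supremum of a set of fixed points by truncating at its supremum $h$ in $X$. For correspondences, the usual next step is to pick least or minimal elements of the sets $F^h(x)$. We use instead an auxiliary increasing map, which need not be a selection of $F$. It is available for every correspondence.

\begin{lm}\label{lm:critical}
Let $X$ be a complete lattice, let $F:X\to2^X$ be an arbitrary correspondence, and let $h\in X$. For $x\ge h$, put $B(x):=\bigcup_{v>x}F^h(v)$. If $E:=\Fix(F)\cap[h,\1]$ has no least element, then there is $w\in[h,\1]\setminus\Fix(F)$ with
\[w=\inf\nolimits_XB(w)\qquad\text{and}\qquad w<F^h(w).\]
\end{lm}
\begin{proof}
Let $z=\inf_XE$, so that $z=\1$ if $E$ is empty. Then $h\le z$. Since $E$ has no least element, we have $z<E$. Thus $F$ has no fixed point in $[h,z]$.

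For $x\in[h,z]$, we have $E\subset B(x)\subset[h,\1]$. Hence
\[\varphi(x):=\inf\nolimits_XB(x)\]
lies in $[h,z]$. The set $B(x)$ shrinks as $x$ grows, so $\varphi:[h,z]\to[h,z]$ is increasing. Let $w$ be its least fixed point, given by Fact \ref{ft:Tarski}. Then $w=\inf_XB(w)$ and $w\notin\Fix(F)$.

Take $y\in F^h(w)$ and put $x=w\wedge y\in[h,z]$. Suppose that $x<w$. Then $y\in B(x)$, so $\varphi(x)\le y$. We also have $\varphi(x)\le\varphi(w)=w$, and hence $\varphi(x)\le x$. Fact \ref{ft:Tarski} gives $w\le x$, a contradiction. Therefore $w\le y$. The inequality is strict, because $y\in F(w)$ and $w\notin F(w)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general}]
It is enough to show that every subset $S$ of $\Fix(F)$, including the empty one, has a supremum in $\Fix(F)$. Suppose that $S$ has none, and let $h=\sup_XS$. Then $\Fix(F)\cap[h,\1]$ has no least element. Take $w$ as in Lemma \ref{lm:critical} and put $B=B(w)$. If $X$ is countably determined, replace $S$ by a countable subset with supremum $h$, and $B$ by a countable subset with infimum $w$.

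Each $s\in S$ satisfies $s\in F(s)$ and $s<w$, as $w$ is not a fixed point. So $S\subset F({<}w)$. Moreover, $B\subset F({>}w)$ and $S\le h\le B$. Since $F$ is R-ascending,
\[\cU=\{F^s(w):s\in S\},\qquad\cD=\{F_b(w):b\in B\}\]
are linked families of cones of $F(w)$. From $\sup_XS=h$ and $\inf_XB=w$, we obtain
\[\bigcap\cD=F_w(w)\le w<F^h(w)=\bigcap\cU.\]
Thus $(\cU,\cD)$ is a crack of $F(w)$, and it is countable if $X$ is countably determined. This contradicts the hypothesis.
\end{proof}

\begin{rk}\label{rk:Yu}
Lemma \ref{lm:critical} also yields Yu's criterion \cite[Theorem 5.1]{Yu24b}, and so all the results derived from it there. That criterion has two groups of hypotheses. First, the values are nonempty and chain-bounded above, and for $x<x'$ the maximal elements of $F(x)$ lie below those of $F(x')$. Second, for each $h=\sup_XS$ with $S\subset\Fix(F)$, the sets $F^h(x)$ with $x\ge h$ are chain-bounded below, and for $h\le x<x'$ the minimal elements of $F^h(x)$ lie below those of $F^h(x')$.

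Suppose that Lemma \ref{lm:critical} produces a point $w$ for such an $h$. Each $s\in S$ lies below a maximal element of $F(s)$, hence below every maximal element of $F(w)$. So $F^h(w)$ is nonempty, and it has a minimal element $y$. For $v>w$, each element of $F^h(v)$ lies above a minimal one, hence above $y$. Then $y\le\inf_XB(w)=w<y$, which is absurd.
\end{rk}

\section{Posets without cracks}\label{sec:nocrack}
To deduce Theorem \ref{thm:gap}, we need an intersection property of cones. In the proof of Fact \ref{ft:Yu}, Yu observes that the infimum of a chain in a value is unchanged by certain joins. We apply this idea to a maximal lower bound.

\begin{lm}\label{lm:Helly}
Let $P$ be a poset with a minimal element $m$ and a maximal element $M\ge m$, such that $I=\{p\in P:m\le p\le M\}$ has no gap. Then for any linked families $\cU$ and $\cD$ of cones of $P$, the sets $\bigcap\cU$ and $\bigcap\cD$ have a common point.
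\end{lm}
\begin{proof}
By Lemma \ref{lm:cones} \ref{it:extreme}, every upper cone $U$ contains $M$ and every lower cone $D$ contains $m$. Hence $c_U$ and $k_D$ map $I$ into itself, and $W:=I\cap\bigcap\cU$ contains $M$.

We show that every nonempty chain $C'$ in $W$ has a lower bound in $W$. The set $L=\{p\in I:p\le C'\}$ contains $m$. Every nonempty chain $C$ in $L$ has an upper bound in $L$, since $(C,C')$ is not a gap of $I$. Zorn's lemma provides a maximal element $l$ of $L$. For $U\in\cU$, we have $l\le C'$ and $C'\subset U$, so $c_U(l)\le C'$. Thus $c_U(l)\in L$, and maximality gives $l=c_U(l)\in U$. So $l\in W$, as wanted.

By Zorn's lemma again, $W$ has a minimal element $p$. For $D\in\cD$, Lemma \ref{lm:cones} \ref{it:link} shows that $k_D(p)\in W$. Hence $p=k_D(p)\in D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gap}]
Let $\cU$ and $\cD$ be linked families of cones of a value $F(x)$, and let $m,M$ be as in the hypothesis. If $m\le M$, then $\bigcap\cD$ and $\bigcap\cU$ have a common point by Lemma \ref{lm:Helly}. If $m\not\le M$, we use that $m\in\bigcap\cD$ and $M\in\bigcap\cU$, by Lemma \ref{lm:cones} \ref{it:extreme}. In both cases, $\bigcap\cD<\bigcap\cU$ fails. So no value has a crack, and Theorem \ref{thm:main} applies.
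\end{proof}

\begin{cor}\label{cor:lattice}
A lattice has no crack if and only if it is complete.
\end{cor}
\begin{proof}
A complete lattice has no crack by Lemma \ref{lm:Helly}. Suppose that a subset $A$ of a lattice has no supremum, and let $B$ be its set of upper bounds. By Lemma \ref{lm:cones} \ref{it:lattice}, the families $\cU=\{[a,\infty):a\in A\}$ and $\cD=\{(-\infty,b]:b\in B\}$ are linked. Here $\bigcap\cU=B$, and $\bigcap\cD$ is the set of lower bounds of $B$. As $B$ has no least element, $(\cU,\cD)$ is a crack.
\end{proof}

The values of an ascending correspondence are lattices. So for ascending correspondences, the absence of cracks is just the hypothesis of \cite[Theorem 1.3]{Yu24a}. When the values are lattices, the gain in Theorem \ref{thm:general} lies in the monotonicity; see Section \ref{sec:game}.

\section{The converse}\label{sec:converse}
We use the Dedekind--MacNeille completion \cite[Chapter 7]{DP02}. It embeds a poset $Q$ in a complete lattice $X$, so that all suprema and infima existing in $Q$ are preserved, and every element of $X$ is both a supremum and an infimum of subsets of $Q$.

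\begin{proof}[Proof of Theorem \ref{thm:converse}]
By Lemma \ref{lm:cones} \ref{it:finite}, we may assume that the crack consists of two sequences
\[P=U_0\supset U_1\supset\cdots,\qquad P=D_0\supset D_1\supset\cdots,\]
where repetitions are allowed. Put $P^+=\bigcap_nU_n$ and $P^-=\bigcap_nD_n$, so that $P^-<P^+$.

\emph{The lattice.} Take a chain $K$ of new elements
\[a_0<a_1<\cdots<z<\cdots<b_1<b_0.\]
On $Q=P\cup K$, keep the orders of $P$ and $K$, and compare $r\in K$ with the elements of $P$ according to the table
\[\begin{array}{c|ccc}
r&a_n&z&b_n\\\hline
\{p\in P:r\le p\}&U_n&P^+&\emptyset\\
\{p\in P:p\le r\}&\emptyset&P^-&D_n
\end{array}\]
We check that this is a partial order. The sets in the first row are upward closed and shrink as $r$ grows. Those in the second row are downward closed and grow with $r$. So for transitivity it remains to consider the patterns $p\le r\le p'$ and $r\le p\le r'$, with $p,p'\in P$ and $r,r'\in K$. In the first pattern, $r=z$, so $p\in P^-$, $p'\in P^+$ and $p<p'$. In the second, $r\le z\le r'$, and $r=r'=z$ is excluded by $P^+\cap P^-=\emptyset$, so $r<r'$. As both inequalities are strict, antisymmetry follows too.

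The least and greatest elements of $Q$ are $a_0$ and $b_0$. The upper bounds of $\{a_n:n\ge0\}$ are $z$, the $b_n$ and the elements of $P^+$. Together with the dual statement, this gives
\begin{equation}\label{eq:z}
z=\sup_na_n=\inf_nb_n.
\end{equation}
Next, for $p\in P$ and $n\ge0$, the following joins and meets exist in $Q$, and
\begin{align}
a_n\vee p&\in P,&a_n\wedge p&\in\{a_0,\dots,a_n\},\label{eq:a}\\
b_n\wedge p&\in P,&b_n\vee p&\in\{b_0,\dots,b_n\}.\label{eq:b}
\end{align}
Indeed, $c_{U_n}(p)$ is least among the common upper bounds of $a_n$ and $p$ that lie in $P$. Any other common upper bound is some $b_j$ with $p\in D_j$, or is $z$ with $p\in P^-$. By Lemma \ref{lm:cones} \ref{it:link}, the map $c_{U_n}$ preserves every $D_j$, hence also $P^-$. So $c_{U_n}(p)$ lies below these bounds as well, and $a_n\vee p=c_{U_n}(p)$. The common lower bounds of $a_n$ and $p$ form a nonempty subset of the finite chain $\{a_0,\dots,a_n\}$, so one of them is greatest. This proves \eqref{eq:a}, and \eqref{eq:b} is dual.

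Let $X$ be the Dedekind--MacNeille completion of $Q$. Then $a_0=\0$ and $b_0=\1$, and \eqref{eq:z}--\eqref{eq:b} hold in $X$.

\emph{The correspondence.} For $x\in X$, put
\[F(x)=\begin{cases}\{a_n:a_n\le x\},&x\not\ge z,\\P,&x=z,\\\{b_n:b_n\ge x\},&x>z.\end{cases}\]
By \eqref{eq:z}, a value of the first kind has the form $\{a_0,\dots,a_j\}$, and a value of the third kind has the form $\{b_0,\dots,b_j\}$. We check that $F$ is V-ascending. Let $x<x'$.
\begin{itemize}
\item If $x'\not\ge z$, then $x\not\ge z$, and $F(x)$ is an initial segment of the chain $F(x')$.
\item If $x>z$, then $F(x')$ is a final segment of the chain $F(x)$.
\item If $x\not\ge z$ and $x'>z$, then $F(x)\le F(x')$.
\end{itemize}
In these three cases the required condition is immediate. The remaining cases are $x'=z$ and $x=z$, where it follows from \eqref{eq:a} and \eqref{eq:b} respectively.

Since $z\notin P$, we have $\Fix(F)=K\setminus\{z\}$. In this chain, $\{a_n:n\ge0\}$ has no supremum.

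\emph{Countable determination.} Let $P$ be countably determined. We treat upper bounds, the case of lower bounds being dual. Given $Z\subset Q$, choose a countable subset of $Z\cap P$ with the same upper bounds in $P$ as $Z\cap P$. Add $Z\cap K$ to it. For each $r\in K$ that is not an upper bound of $Z$, also add one element of $Z$ that is not below $r$. The result is a countable subset of $Z$ with the same upper bounds in $Q$.

Now let $Z\subset X$, and let $Z'$ be the set of elements of $Q$ that lie below some element of $Z$. Then $\sup_XZ'=\sup_XZ$. Choose a countable $Z''\subset Z'$ with the same upper bounds in $Q$. Each element of $X$ is the infimum of the elements of $Q$ above it, so $\sup_XZ''=\sup_XZ'$. Picking one element of $Z$ above each element of $Z''$, we get a countable subset of $Z$ with supremum $\sup_XZ$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Statement \ref{it:good} implies Statement \ref{it:nocrack} by Theorem \ref{thm:converse}, and the converse holds by Theorem \ref{thm:main}. Every family of subsets of a countable set has a countable subfamily with the same intersection. So a countable poset without countable cracks has no crack at all. The last assertion then follows from the first case of Theorem \ref{thm:main}.
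\end{proof}

\section{Multivalued fixed point theorems for posets}\label{sec:poset}
Existence theorems for increasing selections are given by Kukushkin \cite{Kuk13}. With Lemma \ref{lm:Helly}, we can moreover prescribe the selection on any subset of the domain. The use of Zorn's lemma on partial selections is standard; compare \cite{Smi71}.

\begin{thm}\label{thm:selection}
Let $X$ be a poset and let $F:X\to2^X$ be R-ascending. Suppose that every value $F(x)$ has a minimal element $m$ and a maximal element $M\ge m$ such that $F(x)\cap[m,M]$ has no gap. Then
\begin{enumerate}
\item every increasing selection of $F$ defined on a subset of $X$ extends to an increasing selection on $X$;
\item there is an increasing selection $f:X\to X$ of $F$ with $\Fix(f)=\Fix(F)$;
\item if $X$ is chain-complete, then so is $\Fix(F)$.
\end{enumerate}
\end{thm}
\begin{proof}
\begin{enumerate}
\item By Zorn's lemma, the given selection extends to an increasing selection $f:Z\to X$, with $Z\subset X$, that cannot be extended further. Suppose that there is $x\in X\setminus Z$. Put
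\[A=\{f(u):u\in Z,\ u<x\},\qquad B=\{f(v):v\in Z,\ v>x\}.\]
Then $A\le B$, so $\{F^a(x):a\in A\}$ and $\{F_b(x):b\in B\}$ are linked families of cones of $F(x)$. Lemma \ref{lm:Helly} gives $y\in F(x)$ with $A\le y\le B$. Setting $f(x)=y$ extends $f$, a contradiction.
\item The identity map is an increasing selection of $F$ on $\Fix(F)$. Let $f$ be an extension of it as in Part 1. Then $\Fix(F)\subset\Fix(f)$, and the reverse inclusion holds for any selection.
\item Apply Fact \ref{ft:Markowsky} to this map $f$.\qedhere
\end{enumerate}
\end{proof}

The hypotheses of Fact \ref{ft:Yu} imply those of Theorem \ref{thm:selection}, since Zorn's lemma gives a minimal element below any maximal one. Part 3 can also be obtained by combining Lemma \ref{lm:Helly} with \cite[Theorem 6.2]{Yu24b}.

\section{Application to games with relatively ascending best replies}\label{sec:game}
Consider a normal form game with a nonempty set $N$ of players, complete lattices $S_i$ of strategies, and payoff functions $f_i:S=\prod_{j\in N}S_j\to\R$. The best reply correspondence of player $i$ is
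\[R_i:S_{-i}\to2^{S_i},\qquad t\mapsto\argmax_{y\in S_i}f_i(y,t).\]
The Nash equilibria are the fixed points of $R(x):=\prod_{i\in N}R_i(x_{-i})$.

By Lemma \ref{lm:cones} \ref{it:lattice}, a correspondence $F$ whose values are complete lattices is R-ascending if and only if it has the following property at every point $x$.
\begin{itemize}
\item[$(*)$] The set $F^a(x)$ has a least element for every $a\in F({<}x)$, the set $F_b(x)$ has a greatest element for every $b\in F({>}x)$, and these sets intersect when $a\le b$.
\end{itemize}

\begin{thm}\label{thm:game}
Suppose that every $R_i$ is R-ascending and that its values are nonempty complete lattices in their own order. Then the Nash equilibria form a nonempty complete lattice.
\end{thm}
\begin{proof}
Each $R_i$ satisfies $(*)$ at every $t\in S_{-i}$. This remains true if $a$ or $b$ is taken in $R_i(t)$ itself. Indeed, such an $a$ is the least element of $R_i(t)\cap[a,\infty)$, and it belongs to $R_i(t)\cap(-\infty,b]$ when $a\le b$. The case of $b$ is dual. Now $R^a(x)$ and $R_b(x)$ are the products of the corresponding sets for the individual players, so $R$ satisfies $(*)$. Its values are complete lattices. We conclude by Corollary \ref{cor:lattice} and Theorem \ref{thm:general}.
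\end{proof}

\begin{rk}
Player $i$ satisfies the hypothesis of Theorem \ref{thm:game} in each of the cases below, and the case may vary from one player to another. We write $m=\min R_i(t)$ and $M=\max R_i(t)$, and take $a\in R_i({<}t)$ and $b\in R_i({>}t)$.
\begin{enumerate}
\item The values are nonempty complete lattices, and $R_i$ is strongly upper and lower increasing in the sense of Calciano \cite[Definition 10]{Cal10}. This means that for $t\le t'$, $y\in R_i(t)$ and $y'\in R_i(t')$, the set $R_i(t')$ meets $[y,y\vee y']$ and the set $R_i(t)$ meets $[y\wedge y',y']$. An element of $R_i(t)$ in $[a,a\vee m]$ must equal $a\vee m$. So $a\vee m\in R_i(t)$, and dually $b\wedge M\in R_i(t)$. These are the extreme elements required in $(*)$. Since $m\le b\wedge M\le b$, we have $a\vee m\le b$ when $a\le b$.
\item Every value is closed under nonempty suprema of $S_i$ and has a least element, which increases with $t$. Moreover, $y\vee y'\in R_i(t')$ for $t<t'$, $y\in R_i(t)$ and $y'\in R_i(t')$. Then the values are complete lattices, and $a\vee m$ is the least element of $R_i(t)$ above $a$. The set of elements of $R_i(t)$ below $b$ contains $m$, hence also its own supremum. It contains $a\vee m$ when $a\le b$.
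\item The dual of the second case holds.
\end{enumerate}
The second case is modelled on the best replies in \cite[Section 7]{Yu24b}.
\end{rk}

\begin{rk}
Values that are not lattices can be used for symmetric equilibria. In a symmetric game with a complete lattice $X$ of strategies, let $u(y,x)$ be the payoff from $y$ when all other players choose $x$. Suppose that
\[u(y,x)+u(y',x')\le u(y\wedge y',x)+u(y\vee y',x')\]
for all $x<x'$ and all $y,y'$. Put $F(x)=\argmax_yu(y,x)$. If $y\in F(x)$ and $y'\in F(x')$, then neither term on the right exceeds the matching term on the left, so both are maximal. Thus $F$ is V-ascending. By Theorem \ref{thm:main}, the symmetric equilibria form a nonempty complete lattice whenever no set $F(x)$ has a crack.
\end{rk}

\end{document}
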